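\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\K}{\mathcal K}
\newcommand{\Gh}{\widehat G_{n,\sigma}}
\newcommand{\Sh}{\widehat S_\sigma}
\newcommand{\II}{\mathrm{II}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}
\renewcommand{\phi}{\varphi}

\title{Atom Locations in Multiscale Nonparametric Maximum Likelihood:\\ A Sharp Threshold and a Mean Curvature Law}
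\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian mixture is computed with a bandwidth $\sigma$ larger than the noise, its atoms appear to trace the geometry hidden in the data. We prove that they do, and find the bandwidth at which this begins. For any latent distribution with a doubling property and any sub-Gaussian noise, a sufficiently over-smoothed NPMLE has its support within $O(\sigma)$ of the latent support. The constant is free of the sample size and the ambient dimension. For a latent manifold under small independent noise there is a sharp transition at the sub-Gaussian constant of the noise. Below it, some atoms stay at distance at least of order $\sigma$ from the manifold. Above it, given enough data, every atom lies within $o(\sigma^2)$ of an explicit deformation of the manifold, which for isotropic noise is one step of mean curvature flow. As an application, single linkage on the atoms recovers clusters of general shape and gives a classifier with the optimal error exponent.
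\end{abstract}

\section{Introduction}

Noisy multivariate data often come from a much simpler set, such as a few points, a curve, or a union of surfaces. Methods for recovering this set are usually designed for one kind of structure and need its dimension or its number of pieces as input. \citet{AY} proposed a method that needs neither. They compute the NPMLE \citep{KW} of a Gaussian location mixture over a range of bandwidths $\sigma$, select one, double it, and read the structure from the fitted atoms. In their experiments these atoms reveal clusters, concentric circles and arcs, including some that are hard to see in the sample.

Their theory shows that the NPMLE converges to a Kullback--Leibler projection of the data distribution. It does not relate the support of that projection to the set that generated the data, and they leave the location of the atoms as an open question. We take up that question. Where are the atoms, and how much over-smoothing is needed before they describe the latent set?

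\subsection{Overview}

Consider points drawn from a circle of radius $r$ and perturbed by $\mathcal N(0,\sigma_0^2I_2)$ noise, with $\sigma_0$ small, $\sigma/\sigma_0$ fixed and $n$ large. If $\sigma<\sigma_0$, the NPMLE must fit part of the noise, and it places atoms away from the circle. If $\sigma>\sigma_0$, we show that the atoms fill out a circle, and that all of them lie at radius
\[
r-\frac{\sigma^2-\sigma_0^2}{2r}+o(\sigma^2).
\]
Meanwhile the data occupy a band of width of order $\sigma_0\sqrt{\log n}$. The estimator is given neither the dimension of the circle nor its tangent directions.

The same transition occurs for every closed manifold and every sub-Gaussian noise law. The critical value $\sigma_0^2$ is the optimal sub-Gaussian variance proxy of the noise, which can be much larger than its variance.

\subsection{Main Ingredients}

An atom of negligible weight has little effect on the fitted density, yet it can join two branches of a dendrogram. Hellinger and Wasserstein bounds therefore cannot answer our question. We work directly with the optimality conditions, and use them in three ways.

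First, they imply that the NPMLE and the latent distribution give comparable mass to balls of radius of order $\sigma$, and this excludes distant atoms of any weight. Second, for Gaussian noise, Stein's identity turns them into a linear equation for the atom positions,
\begin{equation}\label{eq:intro}
(1-\rho)\theta+\rho\,\K\theta=\text{(a local average of latent points)}+\text{(sampling error)},
\qquad \rho=\sigma_0^2/\sigma^2 .
\end{equation}
Here $\K$ is a Markov operator on the atoms. It depends on the NPMLE, but it is always positive semidefinite, so the equation can be inverted when $\rho<1$. Third, for general noise we magnify the picture near a point of the manifold and show that the limiting optimality conditions have only one solution, Lebesgue measure on the tangent plane.

\subsection{Summary of Results and Contributions}

Theorem~\ref{thm:coarse} is a finite-sample Hausdorff bound for the support of the NPMLE. It assumes no smoothness of the latent set, and Proposition~\ref{prop:sharp} shows that its sample size requirement has the right exponent. Theorem~\ref{thm:flat} shows that under Gaussian noise every atom inherits the affine relations that hold locally on the latent set. Our main result, Theorem~\ref{thm:main}, gives the threshold and the second-order position of the atoms for a manifold under general noise. On the side of applications, Corollary~\ref{cor:cluster} gives guarantees for the dendrogram and the Bayes partition used by \citet{AY}.

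\subsection{Related Work}

The structural theory of the NPMLE goes back to \citet{Lindsay}. Recent results concern the number of atoms \citep{PW,HSW}, their nondegeneracy \citep{PS}, and almost sure uniqueness \citep{Wang}. The statistical theory gives rates for the density and for the mixing measure, mainly at the correct bandwidth \citep{SG,SGS,ZV}. The closest result on atom locations that we know is \citet{Local}, which treats isolated components of a Gaussian mixture. Its bound on an individual atom depends on the weight of that atom, and it shows that closeness of densities alone cannot remove this dependence. Our bounds hold for all atoms and cover latent sets of positive dimension. To our knowledge they are the first with these properties.

At the population level the NPMLE solves a rate--distortion problem \citep{Rose}. For a Gaussian source the solution discards the principal directions of variance below $\sigma^2$, which is known as reverse water-filling \citep{CT}. Theorem~\ref{thm:main} is a curved, non-Gaussian and sample-based counterpart. The idea of using mixture likelihood or rate--distortion to find curves and manifolds is due to \citet{Tib} and \citet{CB}. \citet{HS} computed the opposing biases caused by noise and by smoothing for principal curves on a circle, and \citet{HM} connected denoising by diffusion with mean curvature.

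Estimators built specifically for manifolds reach accuracy $\sigma_0^2$, up to logarithms, under Gaussian noise \citep{GPVW,FILN,YSLY}. We do not claim a better rate for that problem. Our subject is the geometry of the unmodified NPMLE.

\subsection{Notation}

We write $B(x,r)$ for a closed Euclidean ball, $d_H$ for Hausdorff distance, and $\phi_\sigma$ for the $\mathcal N(0,\sigma^2I)$ density, with $\phi=\phi_1$. The population and empirical laws are $P$ and $P_n$, with $n\ge2$, and $Pf=\int f\,dP$. Positive constants $c,C$ may change between occurrences.

Section~\ref{sec:back} fixes the setting. Sections~\ref{sec:loc} and~\ref{sec:man} state the results for general latent sets and for manifolds, and Section~\ref{sec:clus} treats clustering. The proofs are in the appendices.

\section{Background}\label{sec:back}

\subsection{Latent Distribution and Noise}

We observe $Y_i=X_i+\xi_i\in\R^d$, $i\le n$, where the pairs $(X_i,\xi_i)$ are i.i.d. The latent variable $X$ has law $G_0$ with support $S$. The noise may depend on $X$, and is assumed to satisfy
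\begin{equation}\label{eq:noise}
\E\big[e^{\ip v\xi}\mid X\big]\le e^{\sigma_0^2|v|^2/2},\qquad v\in\R^d.
\end{equation}
We put $\rho=\sigma_0^2/\sigma^2$. On $G_0$ we impose a doubling condition above the scale $\sigma$:
\begin{equation}\label{eq:doubling}
G_0(B(x,r\sigma))\le Ar^q\,G_0(B(x,\sigma)),\qquad x\in S,\ r\ge1.
\end{equation}
The exponent $q$ acts as an intrinsic dimension. The condition allows finite sets, solid regions, manifolds, intersecting manifolds of equal dimension, and self-similar sets. Finally, the local sample size is
\[
N=n\inf_{x\in S}G_0(B(x,\sigma)).
\]
None of these quantities is supplied to the estimator.

\subsection{Nonparametric Maximum Likelihood Estimator}

Let $\Gh$ be any maximizer of $\sum_i\log(\phi_\sigma*G)(Y_i)$ over probability measures on $\R^d$. We write $\Sh=\supp\Gh$ and call its points atoms. For a measure $G$ put
\[
\kappa(y,\theta)=e^{-|y-\theta|^2/2\sigma^2},\qquad
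p_G=\int\kappa(\cdot,\theta)\,dG(\theta),\qquad
h_\theta=\kappa(\cdot,\theta)/p_G .
\]
Differentiation gives
\begin{equation}\label{eq:grad}
\sigma^2\nabla h_\theta=\int(\theta-\theta')\,h_\theta h_{\theta'}\,dG(\theta').
\end{equation}
For $G=\Gh$, the function $D(\theta)=P_nh_\theta(Y)$ is at most one on $\R^d$ and equals one on $\Sh$ \citep{Lindsay}. Each atom $\theta$ thus defines a probability $\Prob_\theta=h_\theta(Y)P_n$ on the sample, with expectation $\E_\theta$. These probabilities satisfy
\begin{equation}\label{eq:kkt}
\int\Prob_\theta\,d\Gh(\theta)=P_n,\qquad
\E_\theta e^{\ip v{Y-\theta}}=e^{\sigma^2|v|^2/2}D(\theta+\sigma^2v)\le e^{\sigma^2|v|^2/2}.
\end{equation}
In particular $\E_\theta Y=\theta$ and $\E_\theta|Y-\theta|^2\le d\sigma^2$.

\section{Localization of the Atoms}\label{sec:loc}

\subsection{Recovery of the Support}

We begin at resolution $\sigma$, where conditions \eqref{eq:noise} and \eqref{eq:doubling} suffice.

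\begin{theorem}\label{thm:coarse}
Assume \eqref{eq:noise} and \eqref{eq:doubling}, and let $\gamma\in(0,1)$. There are constants $C_0,R,C$, depending only on $(A,q,\gamma)$, with the following property. Suppose that for some $b>0$,
\begin{equation}\label{eq:adm}
\sigma_0^2\le(1-\gamma)\sigma^2,\qquad
N\ge C_0(d+\log n)\exp\Big(\frac{b^2}{2(1-\gamma)\sigma^2}\Big).
\end{equation}
Then, with probability at least $1-n^{-1}-n\Prob(|\xi|>b)$, every NPMLE satisfies
\[
d_H(\Sh,S)\le R\sigma,\qquad
C^{-1}\le\frac{\Gh(B(x,R\sigma))}{G_0(B(x,\sigma))}\le C\quad\text{for all }x\in S.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:coarse}.\end{proof}

\begin{remark}\label{rem:b}
The choice $b=\sigma_0(\sqrt d+\sqrt{2\log(n/\delta)})$ gives $n\Prob(|\xi|>b)\le\delta$ \citep{HKZ}. Hence, for fixed $d$ and $\rho<1$, the conclusion holds with probability tending to one as soon as $N\ge n^{\rho+\epsilon}$ for some $\epsilon>0$. At a fixed bandwidth, with $S$ compact, $N$ is proportional to $n$ and any $\sigma>\sigma_0$ is enough. At $\sigma=2\sigma_0$ it is enough that $N\ge n^{1/4+\epsilon}$.
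\end{remark}

The exponent $\rho$ in this remark cannot be lowered.

\begin{proposition}\label{prop:sharp}
Fix $1\le k<d$ and $\rho,\epsilon>0$. Let $X$ be uniform on a unit $k$-sphere in $\R^d$, and let $\xi\sim\mathcal N(0,\rho\sigma^2I_d)$ be independent of $X$. If $\sigma=\sigma_n\le1$ and $1\le n\sigma^k\le n^{\rho-\epsilon}$, then with probability tending to one some atom is at distance at least $c\sigma\sqrt{\log n}$ from the sphere.
\end{proposition}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

\subsection{Inheritance of Local Affine Structure}

The next result goes below resolution $\sigma$. Wherever $S$ is close to an affine subspace, of any dimension, the nearby atoms are close to it as well.

\begin{theorem}\label{thm:flat}
In the setting of Theorem~\ref{thm:coarse}, let $\xi\sim\mathcal N(0,\sigma_0^2I_d)$ be independent of $X$. With probability at least $1-2n^{-1}-n\Prob(|\xi|>b)$, every atom $\theta$ and every affine subspace $V\subset\R^d$ satisfy
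\[
\dist(\theta,V)\le C\sup_{x\in S}e^{-c|x-\theta|/\sigma}\dist(x,V)+Cr_n,
\qquad r_n=\sigma_0\,e^{C\sigma_0\sqrt d/\sigma}\sqrt{\frac{d\log n}N},
\]
where $c,C$ depend only on $(A,q,\gamma)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:flat}.\end{proof}

With $b$ as in Remark~\ref{rem:b}, the exponential factor in $r_n$ is at most $e^{C\sqrt{\log N}}$ in every dimension. Three choices of $V$ show what the theorem contains.
\begin{enumerate}
\item If $S$ lies in a subspace, all atoms are within $Cr_n$ of that subspace.
\item If $x\in S$ is at distance $\Delta$ from the rest of $S$, all atoms in $B(x,R\sigma)$ are within $C(\sigma e^{-c\Delta/\sigma}+r_n)$ of $x$.
\item If $S$ is a closed manifold of reach $\tau$, all atoms are within $C(\sigma^2/\tau+r_n)$ of $S$. Here $V$ is the tangent plane at a point $x\in S$ nearest to $\theta$, and we use $\dist(x',V)\le|x'-x|^2/2\tau$ for $x'\in S$ \citep[Theorem~4.18]{Fed}.
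\end{enumerate}

\section{Collapse onto a Latent Manifold}\label{sec:man}

We now allow a general noise law and determine the positions exactly, in the limit of small noise. Let $S=M$ be a compact $C^2$ submanifold without boundary, of dimension $1\le k<d$ and not necessarily connected. Let $G_0$ have a positive $C^1$ density $g$ on $M$, with gradient $\nabla g$ along $M$. We write $\pi$ for the nearest point map onto $M$, and $\Pi_x,\Pi_x^\perp$ for the tangent and normal projections at $x$. The second fundamental form, viewed as a quadratic map from tangent vectors to normal vectors, is $\II_x$. Its trace $H(x)$ is the mean curvature vector.

Let $\xi=\sigma\zeta$, where $\zeta$ is independent of $X$ and has a fixed centered law. We take the best constant in \eqref{eq:noise}, so that
\[
\rho=\sigma_0^2/\sigma^2=\inf\big\{t\ge0:\ \E e^{\ip v\zeta}\le e^{t|v|^2/2}\text{ for all }v\big\}\in[0,\infty].
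\]

\begin{theorem}\label{thm:main}
Let $\sigma=\sigma_n\to0$ and $n\sigma^k\to\infty$.
\begin{enumerate}
\item[(a)] If $\rho>1$, there is $c>0$ such that, with probability tending to one, some atom is at distance at least $c\sigma$ from $M$.
\item[(b)] If $\rho<1$ and $n\sigma^k\ge n^{\rho+\epsilon}$ for some $\epsilon>0$, then $d_H(\Sh,M)=o_P(\sigma)$.
\item[(c)] If the conditions of (b) hold and $n\sigma^{k+2}/\log n\to\infty$, then
\[
\sup_{\theta\in\Sh}\big|\theta-\pi(\theta)-\sigma^2a(\pi(\theta))\big|=o_P(\sigma^2),
\]
where, with $\Sigma=\E\zeta\zeta^\top$,
\begin{equation}\label{eq:a}
a(x)=\tfrac12H(x)+\tfrac12\E\,\II_x(\Pi_x\zeta)-\Pi_x^\perp\Sigma\big(H(x)+\nabla\log g(x)\big).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Thus the threshold depends on the whole moment generating function of the noise, while above the threshold the positions depend only on its covariance. If $\operatorname{Cov}(\xi)=s^2I_d$, the density $g$ drops out and
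\[
\theta=x+\frac{\sigma^2-s^2}2\,H(x)+o_P(\sigma^2),\qquad x=\pi(\theta).
\]
To this order, the atoms lie on the manifold obtained by moving $M$ with velocity $H$ for time $(\sigma^2-s^2)/2$. This gives the radius stated in the overview.

\section{Application to Clustering}\label{sec:clus}

For a set $E$, the single-linkage merge height $u_E(x,x')$ is the infimum of those $t$ for which a chain in $E$ with steps of length at most $t$ joins $x$ to $x'$. Given a partition $\widehat E_1,\dots,\widehat E_K$ of the atoms, the Bayes partition of \citet{AY} assigns $y$ to the index $j$ that maximizes $\int_{\widehat E_j}\phi_\sigma(y-\theta)\,d\Gh(\theta)$.

\begin{corollary}\label{cor:cluster}
The following hold on the event of Theorem~\ref{thm:coarse}, with $C=C(A,q,\gamma)$.
\begin{enumerate}
\item[(a)] If $x,x'\in S$ are nearest to atoms $\theta,\theta'$, then $|u_{\Sh}(\theta,\theta')-u_S(x,x')|\le2R\sigma$.
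\item[(b)] Suppose $S$ consists of connected sets $S_1,\dots,S_K$ at mutual distances at least $\Delta\ge C\sigma$. Cutting the dendrogram of $\Sh$ at any height in $(2R\sigma,\Delta-2R\sigma)$ gives exactly $K$ groups $\widehat E_j$, with $d_H(\widehat E_j,S_j)\le R\sigma$.
\item[(c)] If in addition $0<2\sigma_0^2\le\sigma^2$, the resulting Bayes partition misclassifies a new observation with probability at most $\exp\{-(\Delta-C\sigma)^2/8\sigma_0^2\}$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:cluster}.\end{proof}

The required separation is a constant multiple of $\sigma$, whatever the values of $n$, $d$ and $K$. The constant $8$ is optimal: for two equally weighted points under Gaussian noise, the best possible error is $\Prob(\mathcal N(0,1)>\Delta/2\sigma_0)$.

\section{Discussion}

Our results explain the over-smoothing step of multiscale NPMLE clustering. A bandwidth that fits the data well may lie on the wrong side of the threshold, and enlarging it removes the atoms that fit the noise. By a union bound, Theorem~\ref{thm:coarse} holds simultaneously at all bandwidths above $\sigma_0$ in a fixed finite grid, for compact $S$ and large $n$. It therefore covers the rule $2\widehat\sigma$ whenever the selected value exceeds $\sigma_0/2$.

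We have not proved that the information criterion of \citet{AY} selects such a value, and we have not computed the constant $R$. Theorem~\ref{thm:main} also leaves open the critical case $\rho=1$, which includes the correctly specified Gaussian model.

\appendix

\section{Proof of Theorem~\ref{thm:coarse}}\label{app:coarse}

Unless stated otherwise, lengths in the appendices are measured in units of $\sigma$. In Appendices~\ref{app:coarse}, \ref{app:flat} and~\ref{app:cluster}, constants depend only on $(A,q,\gamma)$.

Let $\Z$ be a maximal subset of $S$ with pairwise distances greater than $2$. Partition $S$ into Voronoi cells $Q_z$, $z\in\Z$, and put $m_z=G_0(Q_z)$. Then $S\cap B(z,1)\subset Q_z\subset B(z,2)$, so $nm_z\ge N$ and $|\Z|\le n$. By \eqref{eq:doubling},
\begin{equation}\label{eq:growth}
\sum_{z'\in B(z,r)}m_{z'}\le A(r+2)^qm_z,\qquad
\frac{m_z}{m_{z'}}\le A(2+|z-z'|)^q,\qquad
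|\Z\cap B(z,r)|\le A^2(r+2)^{2q}.
\end{equation}
If $z_0\in\Z$ is nearest to a point $y\in\R^d$, then $|z-z_0|\le2|z-y|$ for all $z\in\Z$. Consequently $\sum_ze^{-c|z-y|}\le C$ for every $y$. We use these facts repeatedly.

The first lemma says that the empirical noise in each cell is sub-Gaussian with proxy below one.

\begin{lemma}\label{lem:emp}
Let $\lambda=1-\gamma/2$. With probability at least $1-n^{-1}-n\Prob(|\xi|>b)$ we have $\max_i|\xi_i|\le b$ and, for all $z\in\Z$ and $v\in\R^d$,
\begin{equation}\label{eq:emp}
P_n(X\in Q_z)\ge m_z/2,\qquad P_n\big[\one_{Q_z}(X)e^{\ip v\xi}\big]\le3e\,m_ze^{\lambda|v|^2/2}.
\end{equation}
\end{lemma}
\begin{proof}
The function $f_v=\one\{X\in Q_z,|\xi|\le b\}e^{\ip v\xi-\lambda|v|^2/2}$ has mean at most $m_z$ and is bounded by $U=e^{b^2/2\lambda}$. Chernoff's bound gives $\Prob(P_nf_v>3m_z)\le e^{-N/U}$. For $|v|\ge4b$ we have $f_v\le f_0$. On $B(0,4b)$ the exponent is $5b$-Lipschitz in $v$, so a net of at most $(2+40b^2)^d$ points controls all $f_v$ up to a factor $e$. The first inequality in \eqref{eq:emp} fails with probability at most $e^{-N/8}$. Since $N/U\ge C_0(d+\log n)e^{cb^2}$, a union bound over the net and over $\Z$ finishes the proof for large $C_0$.
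\end{proof}

The rest of the argument is deterministic. Write $G=\Gh$ and $p=p_G$. For $v=\theta-a$ we have $\kappa(y,\theta)/\kappa(y,a)=e^{\ip v{y-a}-|v|^2/2}$. Hence \eqref{eq:emp} gives, for $a\in B(z,r)$ and all $\theta\in\R^d$,
\begin{equation}\label{eq:basic}
P_n\Big[\one_{Q_z}(X)\frac{\kappa(Y,\theta)}{\kappa(Y,a)}\Big]
\le3e\,m_ze^{(r+2)|v|-\gamma|v|^2/4}\le C_r\,m_ze^{-\gamma|\theta-z|^2/8}.
\end{equation}

\paragraph{Upper bound on the mass.}
Fix $z\in\Z$ and $r\ge1$. For each $z'\in\Z$ with $t=|z'-z|\ge4r$, consider the half-space $\{y:|y-z'|\le|y-z|\}$, and let $\mathcal H$ be the union of these half-spaces. An atom $\theta\in B(z,r)$ is at distance at least $t/4$ from the half-space of $z'$. By \eqref{eq:kkt},
\[
\Prob_\theta(Y\in\mathcal H)\le\sum_{|z'-z|\ge4r}e^{-|z'-z|^2/32}\le\tfrac12
\]
once $r$ exceeds a constant. Integrating over $\theta$ gives $G(B(z,r))\le2P_n(Y\notin\mathcal H)$.

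If $X\in Q_{z'}$ with $t\ge4r$ and $Y\notin\mathcal H$, then the component of $\xi$ in the direction $z-z'$ exceeds $t/2-2$. By \eqref{eq:emp}, such observations have $P_n$-mass at most $Cm_{z'}e^{-(t/2-2)^2/2}$. The cells with $t<4r$ have total $P_n$-mass at most $Cr^qm_z$. Summing, and enlarging $C$ to cover small $r$, we get
\begin{equation}\label{eq:upper}
G(B(z,r))\le Cr^qm_z,\qquad r\ge1.
\end{equation}

\paragraph{Lower bound on the mass.}
By Cauchy--Schwarz, $D(z)\le1$ and \eqref{eq:basic},
\[
\frac{m_z^2}4\le P_n\Big[\frac{\kappa(Y,z)}{p(Y)}\Big]\,P_n\Big[\one_{Q_z}(X)\frac{p(Y)}{\kappa(Y,z)}\Big]
\le Cm_z\int e^{-\gamma|\theta-z|^2/8}\,dG(\theta).
\]
By \eqref{eq:upper}, the part of the right side coming from outside $B(z,R_1)$ is at most $m_z^2/8$ for a large constant $R_1$. Therefore $G(B(z,R_1))\ge cm_z$. Let $\bar z$ be the barycenter of $G$ on this ball. Jensen's inequality yields
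\begin{equation}\label{eq:lower}
p(y)\ge cm_z\kappa(y,\bar z)\quad\text{for all }y\in\R^d,\qquad|\bar z-z|\le R_1.
\end{equation}

\paragraph{Exclusion of distant atoms.}
Combining \eqref{eq:basic} and \eqref{eq:lower}, every atom satisfies
\begin{equation}\label{eq:cell}
\Prob_\theta(X\in Q_z)\le Ce^{-c|\theta-z|^2}.
\end{equation}
Summing over $z$ gives $1\le Ce^{-c\dist(\theta,\Z)^2/2}$. So $\dist(\theta,\Z)\le R$ for a constant $R\ge R_1+2$. The theorem follows from this and the two mass bounds, since $G_0(B(x,1))$ is comparable to $m_z$ for $x\in Q_z$.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We first show that every observation has an atom nearby. Put $r=\sqrt{2\log2n}$, and let $n_i$ be the number of observations in $B(Y_i,r+\sqrt{2d})$. From $D(Y_i)\le1$ we get $p_{\Gh}(Y_i)\ge1/n$, and atoms outside $B(Y_i,r)$ contribute at most $1/2n$ to this value. By \eqref{eq:kkt} and Markov's inequality, $\Gh(B(Y_i,r))\le2n_i/n$. It follows that
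\[
\dist(Y_i,\Sh)\le\sqrt{2\log(4n_i)}.
\]
Any ball of radius $r+\sqrt{2d}$ contains $Y$ with probability at most $C(r\sigma)^k$. Conditioning on $Y_i$ and applying Chernoff's bound, we find that $\max_in_i\le n^{\rho-\epsilon+o(1)}$ with probability tending to one.

Now let $t=\sqrt{2(\rho-\epsilon/2)\log n}$, and let $\nu(X)$ be the outward radial unit vector at $X$. The event $|\xi-t\nu(X)|\le1$ has probability at least $ce^{-(t+1)^2/2\rho}\gg1/n$. With probability tending to one, some $Y_i$ is therefore at distance at least $t-1$ from the sphere. Its nearest atom is at distance at least $t-1-\sqrt{2\log(4n_i)}\ge c\sqrt{\log n}$ from the sphere.\qed

\section{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

We need two lemmas, both valid for any noise satisfying \eqref{eq:noise}. Let $\mathcal G$ be the deterministic class of probability measures $G$ carried by $\bigcup_zB(z,R)$ with $cm_z\le G(B(z,R))\le Cm_z$ for all $z$. The constants are chosen so that $\Gh\in\mathcal G$ on the event of Lemma~\ref{lem:emp}. Put $\underline p=\inf_{G\in\mathcal G}p_G$.

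\begin{lemma}\label{lem:env}
For $x\in S$, $\xi\in\R^d$, $y=x+\xi$ and $z\in\Z$,
\[
m_z\,\kappa(y,z)\,e^{2R|y-z|}/\underline p(y)\le Ce^{C|\xi|-3|x-z|}.
\]
In particular $m_zh_\theta(y)\le m_z\kappa(y,\theta)/\underline p(y)\le Ce^{C|\xi|-3|x-z|}$ for $G\in\mathcal G$ and $\theta\in B(z,R)$.
\end{lemma}
\begin{proof}
For each $z'\in\Z$ we have $\underline p(y)\ge cm_{z'}\kappa(y,z')e^{-R|y-z'|}$. Let $t=|x-z|$. If $t\le4|\xi|$, take $z'=z$. The left side is then at most $Ce^{15R|\xi|}$, which suffices. If $t>4|\xi|$, take $z'$ within distance $2$ of $x$. Since $\kappa(y,z)/\kappa(y,x)\le e^{-t^2/4}$, the left side is at most $Ce^{Ct-t^2/4}$ by \eqref{eq:growth}.
\end{proof}

\begin{lemma}\label{lem:conc}
Assume \eqref{eq:adm} and $n\Prob(|\xi|>b)\le1$. Fix $\varrho\in[0,\rho]$, and let $F_{G,\theta}=\xi h_\theta(Y)-\varrho\nabla h_\theta(Y)$. Outside an event of probability $n^{-1}$, if $\max_i|\xi_i|\le b$ then
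\[
|(P_n-P)F_{G,\theta}|\le Cr_n\qquad\text{for all }G\in\mathcal G\text{ and }\theta\in\textstyle\bigcup_zB(z,R).
\]
\end{lemma}
\begin{proof}
We may assume $\rho>0$. Put $s=\sqrt{\rho d}\ge\rho$. Integrating \eqref{eq:noise} against a Gaussian law on $v$ gives $\E[e^{|\xi|^2/4\rho}\mid X]\le2^{d/2}$. It follows that
\begin{equation}\label{eq:mom}
\E[(|\xi|+\rho)^{2j}\mid X]\le j!\,(Cs)^{2j},\qquad\E[e^{a|\xi|}\mid X]\le C_ae^{2as}\quad(a>0).
\end{equation}
Fix $z_0\in\Z$ and write $m=m_{z_0}$ and $t=|X-z_0|$. By \eqref{eq:growth}, $\E e^{-2t}\le Cm$. Let $W$ denote a quantity of the form $C(|\xi|+\rho)e^{C|\xi|}$. We consider the functions $f=\ip u{F_{G,\theta}}\one\{|\xi|\le b\}$ with $|u|\le1$, $G\in\mathcal G$ and $\theta\in B(z_0,R)$.

\emph{Reduction to linear classes.} By \eqref{eq:grad},
\[
m\ip u{F_{G,\theta}}=\ip u\xi\frac{p_\mu}{p_G}-\varrho\,\frac{p_\mu p_\nu}{p_G^2},\qquad
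\mu=m\delta_\theta,\quad d\nu(\theta')=\ip u{\theta-\theta'}\,dG(\theta').
\]
Both $G$ and $\nu$ are sums over $z$ of measures on $B(z,R)$ of total variation at most $C(1+|z-z_0|)m_z$. Lemma~\ref{lem:env} gives $p_\mu\le Ce^{C|\xi|-3t}\underline p$ and $|p_\nu|\le C(1+t)e^{C|\xi|}\underline p$. Hence $m|f|\le We^{-2t}$, and two members of the class satisfy
\begin{equation}\label{eq:lip}
\begin{split}
m|f-f'|\le{}&Ce^{C|\xi|-2t}|\ip{u-u'}\xi|\\
&+\frac W{\underline p}\Big\{(1+t)|p_\mu-p_{\mu'}|+e^{-2t}|p_\nu-p_{\nu'}|+e^{-2t}|p_G-p_{G'}|\Big\}.
\end{split}
\end{equation}

\emph{Expected supremum.} Condition on the sample, and let $Z_i$ be independent standard normal variables. By \eqref{eq:lip} and the Sudakov--Fernique inequality, $\E\sup_f\sum_iZ_i\,mf(X_i,\xi_i)$ is at most twice the sum of the corresponding expectations for the four linear classes in \eqref{eq:lip}.

To bound those, write $\kappa(y,z+v)=\kappa(y,z)e^{-|v|^2/2}\sum_j\ip{v^{\otimes j}}{(y-z)^{\otimes j}}/j!$. Cauchy--Schwarz in each tensor space and the inequality $a^j/j!\le2^{-j}e^{2a}$ give, for any real numbers $\beta_i$,
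\begin{align*}
\E\sup_{|v|\le R}\Big|\sum_iZ_i\beta_i\kappa(Y_i,z+v)\Big|
&\le\sum_j\frac{R^j}{j!}\Big(\sum_i\beta_i^2\kappa(Y_i,z)^2|Y_i-z|^{2j}\Big)^{1/2}\\
&\le2\Big(\sum_i\beta_i^2\kappa(Y_i,z)^2e^{4R|Y_i-z|}\Big)^{1/2}.
\end{align*}
Apply this with Lemma~\ref{lem:env}, at $z=z_0$ for $\mu$ and at every $z$ for $\nu$ and $G$. The resulting sum over $z$ is bounded because $e^{-t-|X-z|}\le e^{-|z-z_0|}$. The class indexed by $u$ is bounded directly by Cauchy--Schwarz. Each of the four expectations is thus at most $(\sum_iW_i^2e^{-2t_i})^{1/2}$. By symmetrization and \eqref{eq:mom}, the variable $\Xi=\sup_f|(P_n-P)f|$ satisfies $\E\Xi\le Cse^{Cs}/\sqrt{nm}$.

\emph{Concentration.} By \eqref{eq:mom}, the envelope $\bar f=m^{-1}We^{-2t}\one\{|\xi|\le b\}$ satisfies $\E\bar f^j\le j!\,wU^{j-2}$ for $j\ge2$, where $w=Cs^2e^{Cs}/m$ and $U=Cse^{Cb}/m$. The increments of the Doob martingale of $\Xi$ are bounded by $(\bar f(X_i,\xi_i)+\E\bar f)/n$. Bernstein's inequality for this martingale \citep{Yur} gives
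\[
\Xi\le\E\Xi+C\sqrt{w\log n/n}+CU\log n/n
\]
with probability at least $1-n^{-2}$. Since $nm\ge N\ge e^{b^2/2}\log n$, the right side is at most $Cr_n$. Removing the truncation changes $Pf$ by at most $C(w\Prob(|\xi|>b))^{1/2}\le Cr_n$. A union bound over $z_0$ completes the proof.
\end{proof}

We now prove the theorem. We may assume $n\Prob(|\xi|>b)\le1$. Work on the events of Lemmas~\ref{lem:emp} and~\ref{lem:conc} with $\varrho=\rho$, and let $G=\Gh$.

\paragraph{The linear equation.}
Define $\K(\theta,\theta')=P_n[h_\theta h_{\theta'}]$ and $\K f(\theta)=\int\K(\theta,\theta')f(\theta')\,dG(\theta')$. This operator is symmetric and positive semidefinite on $L^2(G)$, and $\K1=1$ on $\Sh$. Stein's identity gives $PF_{G',\theta}=0$ for each fixed $G'\in\mathcal G$, so $|P_nF_{G,\theta}|\le Cr_n$. From $\E_\theta Y=\theta$ and \eqref{eq:grad},
\[
(1-\rho)\theta+\rho\int\K(\theta,\theta')\theta'\,dG(\theta')=\E_\theta X+P_nF_{G,\theta},\qquad\theta\in\Sh.
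\]
This is \eqref{eq:intro}. Let $\ell(y)$ be $y$ minus its projection on $V$. Since $\ell$ is affine, the function $u=(1-\rho+\rho\K)\ell$ satisfies
\begin{equation}\label{eq:u}
|u(\theta)|\le\E_\theta\dist(X,V)+Cr_n.
\end{equation}

\paragraph{Decay of the kernel.}
For an atom $\theta$, let $m(\theta)$ be the mass of the cell of a nearest point of $\Z$. Take atoms $\theta,\theta'$, let $z'\in\Z$ be nearest to $\theta'$, and put $v=\theta'-\bar z'$, so that $|v|\le2R$. Using \eqref{eq:lower} at $z$ and at $z'$, together with \eqref{eq:growth},
\[
h_\theta(y)h_{\theta'}(y)\le\frac{Ce^{C|\theta-\theta'|}}{m(\theta)\,m_z}\,\frac{\kappa(y,\theta+v)}{\kappa(y,\bar z)}.
\]
By \eqref{eq:basic}, the cell $Q_z$ contributes at most $Cm(\theta)^{-1}e^{C|\theta-\theta'|-c|\theta-z|^2}$ to $\K(\theta,\theta')$. By symmetry and \eqref{eq:growth}, the same bound holds with $|\theta'-z|$ in place of $|\theta-z|$. Taking the geometric mean and summing over $z$, we obtain
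\begin{equation}\label{eq:K}
\K(\theta,\theta')\le Cm(\theta)^{-1}e^{-c|\theta-\theta'|^2}.
\end{equation}

\paragraph{Inversion.}
We use the exponential weights of \citet{CoT}. Fix an atom $\theta_0$ and let $\omega(\theta)=e^{-\eta|\theta-\theta_0|}$ with $\eta\le1$. By \eqref{eq:upper}, \eqref{eq:K} and Schur's test, $\omega\K\omega^{-1}-\K$ has norm at most $C\eta$ on $L^2(G)$. Choose $\eta$ so that $C\eta\le\gamma/2$. Since $1-\rho+\rho\K\succeq\gamma$, we have $\|\omega\ell\|_2\le(2/\gamma)\|\omega u\|_2$.

Let $\beta=r_n+\sup_{x\in S}e^{-\eta|x-\theta_0|/2}\dist(x,V)$. By \eqref{eq:cell} and \eqref{eq:u}, $|u(\theta)|\le C\beta e^{\eta|\theta-\theta_0|/2}$. Hence $\|\omega u\|_2\le C\beta\,m(\theta_0)^{1/2}$ by \eqref{eq:upper}. Finally,
\[
\gamma|\ell(\theta_0)|\le|u(\theta_0)|+\|\K(\theta_0,\cdot)/\omega\|_2\,\|\omega\ell\|_2\le C\beta,
\]
because $\|\K(\theta_0,\cdot)/\omega\|_2\le Cm(\theta_0)^{-1/2}$.\qed

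\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Constants here may depend on $M$, $g$, $d$, $\epsilon$ and the law of $\zeta$. In the original units, $G_0(B(x,r))$ is comparable to $\min(r,1)^k$ for $x\in M$. So \eqref{eq:doubling} holds uniformly in $\sigma$, and $N$ is comparable to $n\sigma^k$.

\subsection{Part (a)}

Since $\rho>1$, we can choose $v\ne0$ and $L,c>0$ such that $F(y)=\min(e^{\ip vy},L)$ satisfies $\E F(\zeta)>e^{|v|^2/2+c|v|}$. Place the origin at a point of $M$ where $\ip v\cdot$ is maximal. Then $v$ is orthogonal to the tangent space $T$ at that point.

Suppose every atom is within distance $c$ of $M$. Then $\ip v\theta\le c|v|$, so $\E_\theta F(Y)\le e^{|v|^2/2+c|v|}$ by \eqref{eq:kkt}. For $\chi(y)=e^{-\eta|y|}$ with $\eta$ small, \eqref{eq:kkt} also gives $\E_\theta|\chi(Y)-\chi(\theta)|\le C\eta\chi(\theta)$. Integrating over $\Gh$,
\begin{equation}\label{eq:ratio}
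\frac{P_n[\chi(Y)F(Y)]}{P_n\chi(Y)}\le\frac{e^{|v|^2/2+c|v|}+CL\eta}{1-C\eta}.
\end{equation}
After division by $\sigma^k$, the numerator and denominator on the left have variance $O(1/n\sigma^k)$. By dominated convergence for their means, the ratio tends in probability to $\E[F(\zeta)I_\eta(\zeta)]/\E I_\eta(\zeta)$, where
\[
I_\eta(\zeta)=\int_T\chi(t+\zeta)\,dt\Big/\int_T\chi(t)\,dt\le1.
\]
As $\eta\to0$ we have $I_\eta\to1$. So for a small fixed $\eta$, the probability of \eqref{eq:ratio} tends to zero.\qed

\subsection{A Rigidity Lemma}

Let $T\subset\R^d$ be a $k$-dimensional subspace, and write points as $(t,s)\in T\times T^\perp$. In the rest of this appendix $\phi$ and $\phi_{\sqrt2}$ are Gaussian densities on $T$, and $L_s(\omega)=e^{\ip s\omega-|s|^2/2}$.

\begin{lemma}\label{lem:rigid}
Let $\omega$ be a random vector in $T^\perp$ with $\E L_s(\omega)\le e^{-\gamma|s|^2/2}$ for all $s$. Let $G$ be a measure on $\{|s|\le R\}$ with $c\le G(B(t,2R))\le C$ for all $t\in T$. Define
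\[
p(y,\omega)=\int\phi(y-t)L_s(\omega)\,dG(t,s),\qquad
D(t,s)=\E\int_T\frac{\phi(y-t)L_s(\omega)}{p(y,\omega)}\,dy.
\]
If $D\le1$ on $T$ and $D=1$ on $\supp G$, then $G=\Leb_T$.
\end{lemma}
\begin{proof}
The mass bounds give $ce^{-C|\omega|}\le p\le Ce^{C|\omega|}$. For $|s|\le R$ define functions on $T$ by
\[
W_s=\E[L_s(1-1/p)],\qquad u_s=\phi*W_s=\E L_s-D(\cdot,s),\qquad I=\E[(p-1)^2/p].
\]
All of them are uniformly bounded. By hypothesis $u_0\ge0$, and $u_s(t)\le-c|s|^2$ for $(t,s)\in\supp G$. Cauchy--Schwarz gives
\begin{equation}\label{eq:W}
|W_s-W_0|\le\big(\E[(L_s-1)^2/p]\big)^{1/2}I^{1/2}\le C|s|I^{1/2}.
\end{equation}
For $r\ge1$ let $\chi(t)=\exp(-\sqrt{1+|t/r|^2})$. It satisfies $|\partial^\alpha\chi|\le C_\alpha r^{-|\alpha|}\chi$ and $\chi(t+z)\le e^{|z|}\chi(t)$. Since $I=\E[p(1-1/p)]-W_0$, Fubini's theorem gives
\[
\int\chi I=\int\phi*(\chi W_s)(t)\,dG(t,s)-\int\phi*(\chi W_0)(t)\,dt.
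\]
Write $[W]=\phi*(\chi W)-\chi\,(\phi*W)$. Then
\begin{equation}\label{eq:energy}
\mathcal J:=\int\chi I+\int\chi u_0+c\int\chi|s|^2\,dG
\le\int[W_s-W_0]\,dG+\int[W_0]\,d(G-\Leb_T).
\end{equation}
We bound the right side in terms of $\mathcal J$. By \eqref{eq:W},
\[
|[W_s-W_0](t)|\le\frac Cr\,\chi(t)\int|z|e^{|z|}\phi(z)\big(|s|^2+I(t+z)\big)\,dz.
\]
With the upper mass bound, this shows that the first integral on the right of \eqref{eq:energy} is at most $C\mathcal J/r$.

For the second, expand $\chi(t+z)$ to order $k$ in $z$. Each function $z^\alpha\phi(z)$ is a linear combination of derivatives of $\phi$ of order at most $|\alpha|$. Therefore
\[
|[W_0](t)|\le C\chi(t)\Big(\sum_{j=1}^kr^{-j}\max_{|\beta|\le j}|\partial^\beta u_0(t)|+r^{-k-1}\Big).
\]
The function $u_0$ is nonnegative and has bounded derivatives of every order. Compare it with its Taylor polynomial of degree $J-1$ on $B(t,\delta)$, and use the equivalence of norms on polynomials. For $\delta\le1$ and $|\beta|<J$ this gives
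\[
|\partial^\beta u_0(t)|\le C_J\Big(\delta^{-k-|\beta|}\int_{B(t,1)}u_0+\delta^{J-|\beta|}\Big).
\]
With $\delta=r^{-1/(2k+2)}$ and $J$ a large constant, we obtain
\[
|[W_0](t)|\le C\chi(t)\Big(r^{-1/2}\int_{B(t,1)}u_0+r^{-k-1}\Big).
\]
Since $\int\chi\,d(G+\Leb_T)\le Cr^k$, inequality \eqref{eq:energy} becomes $\mathcal J\le Cr^{-1/2}\mathcal J+C/r$. Now $\mathcal J$ is finite, nonnegative and nondecreasing in $r$, so it vanishes. Thus $G$ is carried by $T$ and $\phi*G\equiv1$. Taking Fourier transforms of tempered distributions gives $G=\Leb_T$.
\end{proof}

\subsection{Part (b)}

\paragraph{Reduction to a deterministic sequence.}
Let $\psi$ be a compactly supported Lipschitz function on $\R^{2d}$. In the original units,
\begin{equation}\label{eq:lln}
\sup_{x\in M}\Big|\frac1{n\sigma^kg(x)}\sum_i\psi\Big(\frac{X_i-x}\sigma,\zeta_i\Big)-\int_{T_xM}\E\psi(t,\zeta)\,dt\Big|\to0
\end{equation}
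in probability. Indeed, the means converge uniformly in $x$. For each $x$, Bernstein's inequality bounds the probability of a fixed deviation by $2e^{-cn\sigma^k}$. The normalized sum is $C\sigma^{-k-1}$-Lipschitz in $x$, so a union bound over a net of size polynomial in $n$ suffices.

By Remark~\ref{rem:b}, the events of Lemma~\ref{lem:emp} and of Lemma~\ref{lem:conc} with $\varrho=0$ have probability tending to one. Every subsequence therefore has a further subsequence along which, almost surely, these events hold eventually and \eqref{eq:lln} holds for a countable family of $\psi$ that determines vague convergence. It is enough to prove (b) and (c) along such a realization.

\paragraph{Magnification.}
Take any $x_n\in M$. After passing to a subsequence, $x_n\to x_*$; let $T=T_{x_*}M$. Change coordinates by $y\mapsto(y-x_n)/\sigma$, and divide $\Gh$, $P_n$ and $P$ by $\sigma^kg(x_n)$. This division leaves $D$, $\Prob_\theta$ and $(P_n-P)F_{G,\theta}$ unchanged, and makes every $m_z$ comparable to one. Call the resulting manifold, density and NPMLE $M_n$, $g_n$ and $G_n$.

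Locally, $M_n\to T$ in $C^1$ and $g_n\to1$. By \eqref{eq:lln}, $P_n\to\Leb_T\otimes\operatorname{Law}(\zeta)$ vaguely. By Theorem~\ref{thm:coarse} and \eqref{eq:upper}, a subsequence of $G_n$ converges vaguely to a measure $G$ with the support and mass bounds of Lemma~\ref{lem:rigid}, and $p_{G_n}\to p_G$ locally uniformly.

If $\theta$ is an atom or a point of $M_n$, Lemma~\ref{lem:env} gives
\begin{equation}\label{eq:dom}
h_\theta(x+\zeta)\le Ce^{C|\zeta|-3|x-\theta|},\qquad x\in M_n,\ \zeta\in\R^d.
\end{equation}
Also, since $d$ is fixed, \eqref{eq:emp} gives $P_n[\one_{Q_z}(X)e^{a|\zeta|}]\le C_a$ for every $a$. So for convergent sequences $\theta_n$ of such points, we may pass to the limit in integrals of $h_{\theta_n}$ times continuous functions of polynomial growth.

Write $\zeta=(\zeta_T,\zeta_\perp)$. Under the limit measure, $Y=X+\zeta$ has law $\Leb_T\otimes\operatorname{Law}(\zeta_\perp)$. Hence $D(\theta_n)$ converges to the function $D$ of Lemma~\ref{lem:rigid}, with $\omega=\zeta_\perp$, evaluated at $\lim\theta_n$. Every point of $T$ is a limit of points of $M_n$, and every point of $\supp G$ is a limit of atoms. The lemma therefore applies, and $G=\Leb_T$.

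\paragraph{Conclusion.}
If (b) failed, one of two things would happen along a subsequence, for some $\eta>0$. There might be points $x_n\in M$ with no atom within $\eta\sigma$. Magnifying at $x_n$ then contradicts $G=\Leb_T$. Or there might be atoms $\theta_n$ at distance at least $\eta\sigma$ from $M$. Magnifying at $\pi(\theta_n)$, we may assume $\theta_n\to(0,s)$ with $\eta\le|s|\le R$. Then $1=D(\theta_n)\to\E L_s(\zeta_\perp)<1$, again a contradiction.\qed

\subsection{Part (c)}

Let $e(\theta)=\theta-\pi(\theta)$, in units of $\sigma$, and put $\delta_n=\sigma+\sup_{\Sh}|e|$. By (b), $\delta_n\to0$. We claim that
\begin{equation}\label{eq:claim}
\sup_{\theta\in\Sh}|e(\theta)-\sigma a(\pi(\theta))|=o(\delta_n).
\end{equation}
Since $a$ is bounded, this forces $\delta_n=O(\sigma)$, and (c) follows.

Let $\theta_n^0$ attain the supremum in \eqref{eq:claim}, and magnify at $\pi(\theta_n^0)$. Along a subsequence, $\sigma/\delta_n\to\alpha\in[0,1]$ and $(e/\delta_n)G_n\to f\Leb_T$ vaguely, for some vector field $f$ with $|f|\le1$. Below, $\II$, $H$, $\nabla\log g$ and $a$ are evaluated at $x_*$. Because $M$ is compact and $C^2$, points $x,x'\in M_n$ satisfy
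\begin{equation}\label{eq:geom}
|\Pi_x^\perp(x'-x)|\le C\sigma|x'-x|^2,\qquad
\sigma^{-1}\Pi_x^\perp(x'-x)\to\tfrac12\II(t'-t)\quad\text{if }x\to t,\ x'\to t'.
\end{equation}

Let $\theta_n\to t\in T$ be any convergent sequence of atoms, and put $\hat x=\pi(\theta_n)$. In our units $r_n=O(\sqrt{\log n/n\sigma^k})=o(\sigma)$. From $\E_{\theta_n}Y=\theta_n$ and Lemma~\ref{lem:conc},
\begin{equation}\label{eq:split}
e(\theta_n)=\E_{\theta_n}\Pi_{\hat x}^\perp(X-\hat x)+\Pi_{\hat x}^\perp P[\zeta\,h_{\theta_n}(X+\zeta)]+o(\sigma),
\end{equation}
where $G_n$ and $\theta_n$ are held fixed under $P$. Since $G=\Leb_T$, we have $h_{\theta_n}(y)\to\phi(y_T-t)$. Let $Z,Z'$ be independent standard normal vectors in $T$.

\paragraph{The latent term.}
Under $\Prob_{\theta_n}$, the variable $X$ converges in law, with all moments, to $t+Z-\zeta_T$, where $Z$ is independent of $\zeta$. By \eqref{eq:geom}, the first term of \eqref{eq:split} equals
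\begin{equation}\label{eq:t1}
\tfrac\sigma2\big(H+\E\,\II(\zeta_T)\big)+o(\sigma).
\end{equation}

\paragraph{The noise term.}
Because $\zeta$ is centered and independent of $X$,
\[
P[\zeta\,h_{\theta_n}(X+\zeta)]=\int_0^1\E[\zeta J_n(\zeta,\tau)]\,d\tau,\qquad
J_n(\zeta,\tau)=\int_{M_n}\ip\zeta{\nabla h_{\theta_n}(x+\tau\zeta)}\,g_n(x)\,dx.
\]
Fix $\zeta$ and $\tau$, and split the first argument of the inner product as $\Pi_x\zeta+\Pi_x^\perp\zeta$.

The divergence of the tangent field $x\mapsto\Pi_x\zeta$ is the inner product of $\zeta$ with the mean curvature vector. On $M_n$, both the mean curvature and the gradient of the log-density carry a factor $\sigma$. Also $\int_{M_n}h_{\theta_n}(x+\tau\zeta)g_n\,dx\to1$. By the divergence theorem, the tangential part of $J_n$ is
\begin{equation}\label{eq:t2}
-\sigma\ip\zeta{H+\nabla\log g}+o(\sigma).
\end{equation}

By \eqref{eq:grad}, the normal part of $J_n$ is the integral of $\ip\zeta{\Pi_x^\perp(\theta_n-\theta')}$ against
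\[
h_{\theta_n}(x+\tau\zeta)\,h_{\theta'}(x+\tau\zeta)\,g_n(x)\,dx\,dG_n(\theta').
\]
By \eqref{eq:dom} this measure has exponential tails, uniformly in $n$. It converges to the law of $(x,\theta')=(t+Z-\tau\zeta_T,\ t+Z+Z')$. Decompose
\[
\theta_n-\theta'=\big(e(\theta_n)-e(\theta')\big)+(\hat x-x)-(\pi(\theta')-x).
\]
By \eqref{eq:geom}, the normal projections of the last two terms integrate to
\[
\tfrac\sigma2\,\E_{Z,Z'}\big[\II(\tau\zeta_T-Z)-\II(\tau\zeta_T+Z')\big]+o(\sigma)=o(\sigma).
\]
The normal part of $J_n$ is therefore
\begin{equation}\label{eq:t3}
\ip{\zeta_\perp}{e(\theta_n)-\delta_n(\phi_{\sqrt2}*f)(t)}+o(\delta_n).
\end{equation}
The same decompositions, with \eqref{eq:dom} and \eqref{eq:geom}, give $|J_n|\le C\delta_ne^{C|\zeta|}$. We may thus integrate \eqref{eq:t2} and \eqref{eq:t3} over $\zeta$ and $\tau$ by dominated convergence.

\paragraph{The limiting equation.}
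Let $\Gamma=\E\zeta_\perp\zeta_\perp^\top$, so that $0\preceq\Gamma\preceq\rho I$. Substituting \eqref{eq:t1}--\eqref{eq:t3} in \eqref{eq:split} and recalling \eqref{eq:a}, we get
\[
e(\theta_n)/\delta_n\to(I-\Gamma)^{-1}\big(\alpha a-\Gamma(\phi_{\sqrt2}*f)(t)\big).
\]
The right side is continuous in $t$, and the sequence $\theta_n$ was arbitrary. So $e/\delta_n$ converges to this function locally uniformly on the atoms, and the function is a version of $f$. Hence $u=f-\alpha a$ is a bounded solution of
\[
(I-\Gamma)u+\Gamma\,\phi_{\sqrt2}*u=0.
\]
The Fourier multiplier $I-\Gamma+e^{-|w|^2}\Gamma$ is smooth and invertible at every frequency $w$, so $u=0$. In particular $e(\theta_n^0)/\delta_n\to\alpha a$, which proves \eqref{eq:claim}.\qed

\section{Proof of Corollary~\ref{cor:cluster}}\label{app:cluster}

Part (a) is the stability of single linkage \citep{CM}: moving each point of a chain by at most $R$ lengthens each step by at most $2R$. For (b), let $\widehat E_j$ be the set of atoms within distance $R$ of $S_j$. Merge heights within a connected set are zero, so by (a) those within $\widehat E_j$ are at most $2R$. Different groups are at least $\Delta-2R>2R$ apart.

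For (c), condition on the sample and on the new latent point $x\in S_j\cap Q_z$. A misclassification implies that
\[
W:=\int_{\Sh\setminus\widehat E_j}h_\theta(x+\xi)\,d\Gh(\theta)\ge\tfrac12.
\]
With $v=\theta-\bar z$, inequality \eqref{eq:lower} gives $h_\theta(x+\xi)\le Cm_z^{-1}e^{\ip v\xi+C|v|-|v|^2/2}$. Let $t=1/2\rho\ge1$. By \eqref{eq:noise}, the $L^t$ norm of this bound is at most $Cm_z^{-1}e^{C|v|-|v|^2/4}$. Atoms outside $\widehat E_j$ have $|v|\ge\Delta-C$. Minkowski's inequality and \eqref{eq:upper} therefore give
\[
\|W\|_t\le Ce^{C\Delta-\Delta^2/4}\le\tfrac12e^{-(\Delta-C')^2/4}\qquad\text{for }\Delta\ge C',
\]
with $C'$ a large constant. By Markov's inequality, $\Prob(W\ge1/2)\le e^{-(\Delta-C')^2/8\rho}$, which is the stated bound in the original units.\qed

\end{document}
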